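\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma^{(n)}_{\min}}
\newcommand{\smax}{\sigma^{(n)}_{\max}}
\newcommand{\Ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title[Independence thresholds for random circulant matrices]{Sharp independence thresholds for the condition number of random circulant matrices}
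\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The normalized condition number of an $n\times n$ circulant matrix has a Fr\'echet limit when the generating entries are i.i.d.\ with zero mean, unit variance and a finite moment of order $2+\delta$. We study how far independence can be weakened to $k$-wise independence under the same moment assumptions. If the law of the entries has no atoms, the limit holds for all $k$-wise independent entries if and only if $k/n\to1$. For every $\alpha<1$ we construct $\alpha n$-wise independent standard Gaussian entries whose circulant matrix is singular with probability bounded away from zero. For uniform signs there are two sharp thresholds for $k/n$. The threshold for the condition number to be $O(\sqrt{n\ln n})$ in probability is $1-2/\pi$. The threshold for the Fr\'echet law is $1-\min_{t}\frac1\pi\int_0^\pi|\cos(t\cos u)|\,\mathrm du\approx0.562$.
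\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\subsection{\textbf{Condition number and limited independence}}
The condition number $\kappa(A)$ of a square matrix $A$ is the ratio of its largest to its smallest singular value, with $\kappa(A)=\infty$ if $A$ is singular. It governs the loss of accuracy in solving $Ax=b$. For matrices with independent and identically distributed (i.i.d.) entries, its limit law was found by Edelman \cite{Edelman} in the Gaussian case, and universality was established by Tao and Vu \cite{TaoVu}.

In computations the entries are pseudorandom. A standard model for this is \emph{$k$-wise independence}, where only sets of at most $k$ variables are required to be independent. Benjamini, Gurel-Gurevich and Peled \cite{BGP} studied systematically how large $k$ must be for a given statistic to behave as in the independent case. Often a small $k$ is enough. For random signs, any $k\to\infty$ determines the probability of every half-space up to $o(1)$, see \cite{DGJSV}. Characteristic functions and residues of sums of $k$-wise independent variables are studied in \cite{BHLV,GKM}.

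\subsection{\textbf{Random circulant matrices}}
Let $\cC_n$ be the circulant matrix with first row $\xi=(\xi_0,\ldots,\xi_{n-1})\in\R^n$. Its singular values are the moduli of its eigenvalues
\[
\lambda_l=\sum_{j=0}^{n-1}\xi_j\,\omega^{jl},\qquad \omega=e^{2\pi\ii/n},\quad 0\le l<n.
\]
We write $\smin$ and $\smax$ for the extreme ones. Put $\fa_n=\sqrt{n\ln(n/2)}$ and $\fb_n=\frac12\sqrt{n/\ln(n/2)}$. The main theorem of Barrera and Manrique-Mir\'on \cite{BM} states that, for i.i.d.\ entries satisfying Hypothesis~\ref{hyp} below,
\begin{equation}\label{eq:RG}
\operatorname{Prob}\big(\smin\le x,\ \smax\le\fa_n+\fb_ny\big)\longrightarrow\big(1-e^{-x^2/2}\big)\exp(-e^{-y}),\qquad x\ge0,\ y\in\R.
\end{equation}
This Rayleigh--Gumbel law gives $\smax/\sqrt{n\ln n}\to1$ in probability, and hence the Fr\'echet law
\begin{equation}\label{eq:F}
\operatorname{Prob}\Big(\kappa(\cC_n)\le z\sqrt{\tfrac12n\ln n}\Big)\longrightarrow\exp(-z^{-2}),\qquad z>0.
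\end{equation}

The Gumbel marginal is due to Davis and Mikosch \cite{DM}. Lin and Liu \cite{LinLiu} extended it to a weaker moment condition and to weakly dependent stationary sequences. For i.i.d.\ entries with a third moment, Manrique \cite{Manrique} recently obtained the rate $O((\ln n)^{-A})$, for every $A$, in the Rayleigh marginal. The related minimum modulus of a random trigonometric polynomial is treated in \cite{CookNguyen,YZ}. These results on minima all assume independent coefficients. We know of no earlier result, positive or negative, on $\smin$ or $\kappa(\cC_n)$ under $k$-wise independence.

\subsection{\textbf{Main results}}
We keep the moment assumption of \cite{BM} throughout.

\begin{hyp}[Lyapunov condition]\label{hyp}
The law $\nu$ on $\R$ does not depend on $n$. It has zero mean, unit variance and a finite absolute moment of some order $s\in(2,3]$.
\end{hyp}

Let $\cA(n,k)$ be the set of laws on $\R^n$ under which every set of at most $k$ coordinates is i.i.d.\ with law $\nu$. The symbols $\PP$ and $\E$, when applied to $\xi$, refer to the product law $\nu^{\otimes n}$. Let $\varphi$ be the characteristic function of $\nu$, and define
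\[
m(t):=\frac1\pi\int_0^\pi|\varphi(t\cos u)|\,\mathrm du,\qquad
\alpha_1:=1-\limsup_{t\to\infty}m(t),\qquad \alpha_2:=1-\inf_{t>0}m(t).
\]
Thus $\alpha_1\le\alpha_2$. For uniform signs, that is, for $\nu=\frac12(\delta_{-1}+\delta_1)$, we have (see Lemma~\ref{lem:constant})
\[
\alpha_1=1-\frac2\pi\approx0.363,\qquad
\alpha_2=1-\min_{t>0}\frac1\pi\int_0^\pi|\cos(t\cos u)|\,\mathrm du\approx0.562.
\]
Our main result is the following construction.

\begin{thm}[Counterexamples with a linear amount of independence]\label{thm:neg}
Assume Hypothesis~\ref{hyp}.
\begin{itemize}
\item[(i)] If $0<\alpha<\alpha_2$, there are laws $\Q_n\in\cA(n,\alpha n)$ with $\frac12\le \mathrm d\Q_n/\mathrm d\PP\le\frac32$, and there is $x>0$, such that
\[
\liminf_{n\to\infty}\big|\Q_n(\smin>x)-e^{-x^2/2}\big|>0.
\]
Both \eqref{eq:RG} and \eqref{eq:F} fail under $\Q_n$.
\item[(ii)] If $0<\alpha<\alpha_1$, there are laws $\Q_n\in\cA(n,\alpha n)$ and numbers $z_n\to\infty$ such that
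\[
\liminf_{n\to\infty}\Q_n\big(\kappa(\cC_n)\ge z_n\sqrt{n\ln n}\big)>0.
\]
\item[(iii)] If $\nu$ is the standard Gaussian law and $0<\alpha<1$, there are laws $\Q_n\in\cA(n,\alpha n)$ such that
\[
\liminf_{n\to\infty}\Q_n(\cC_n\text{ is singular})>0.
\]
\end{itemize}
\end{thm}

The next theorem shows that these ranges of $\alpha$ are sharp for atomless laws and for signs.

\begin{thm}[Sufficient amounts of independence]\label{thm:pos}
Assume Hypothesis~\ref{hyp}, and let $\Q_n\in\cA(n,k_n)$ with integers $1\le k_n\le n$.
\begin{itemize}
\item[(i)] If $k_n/n\to1$, then \eqref{eq:RG} and \eqref{eq:F} hold under $\Q_n$.
\item[(ii)] For uniform signs, the same is true if $\liminf k_n/n>\alpha_2$.
\item[(iii)] For uniform signs, if $\liminf k_n/n>1-2/\pi$, there is $C<\infty$ such that
\[
\limsup_{n\to\infty}\Q_n\big(\kappa(\cC_n)>z\sqrt{n\ln n}\big)\le Cz^{-2}\quad\text{for all }z>0.
\]
\end{itemize}
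\end{thm}

We say that $k_n$-wise independence \emph{forces} a property if the property holds for every sequence $\Q_n\in\cA(n,k_n)$. By \emph{tightness} we mean tightness of $\kappa(\cC_n)/\sqrt{n\ln n}$ as $n\to\infty$.

\begin{cor}[Independence thresholds]\label{cor}
Assume Hypothesis~\ref{hyp}.
\begin{itemize}
\item[(i)] For every $\nu$ there is $\alpha>0$ such that $\alpha n$-wise independence does not force tightness.
\item[(ii)] If $\nu$ has no atoms, each of \eqref{eq:RG}, \eqref{eq:F} and tightness is forced by $k_n$-wise independence if and only if $k_n/n\to1$.
\item[(iii)] For uniform signs, $\alpha n$-wise independence forces tightness if $\alpha>1-2/\pi$, and does not if $\alpha<1-2/\pi$. It forces \eqref{eq:RG} and \eqref{eq:F} if $\alpha>\alpha_2$, and forces neither if $\alpha<\alpha_2$.
\end{itemize}
\end{cor}

For example, $n/2$-wise independent signs always have a condition number that is $O(\sqrt{n\ln n})$ in probability, but they need not obey \eqref{eq:F}. We do not decide the two critical values of $\alpha$. For laws with atoms other than uniform signs, we do not claim that $\alpha_1$ and $\alpha_2$ are sharp.

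\begin{rem}[A word about the construction]
For signs, any linear amount of independence forces $\Q_n(|\lambda_l|\le1)=O(1/n)$ for each $0<l<n/2$, see \eqref{eq:onepoint}. A counterexample must therefore act on a positive proportion of the frequencies at once. The natural candidate is a density $1+c\sum_l\psi(\lambda_l)$ with an oscillating function $\psi$. It is negative on the event that many eigenvalues are small, and cutting out that event destroys $k$-wise independence. The key step, Lemma~\ref{lem:cutoff}, is a cutoff whose Fourier support lies in a small Euclidean ball, of radius independent of the dimension.
\end{rem}

\begin{rem}[A word about the independent case]
The proof in \cite{BM} adds to each eigenvalue a Gaussian variable whose size is a positive power of $n$, and removes it by Slutsky's theorem in Lemma~2.4 there. This is harmless at the scale $\fb_n$, but it does not control $\smin$, which is of order one. For this reason we do not use \eqref{eq:RG} as an input. The case $k_n=n$ of Theorem~\ref{thm:pos}(i) confirms the statement of \cite{BM}.
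\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $J_0$ be the Bessel function of order zero. By the Cauchy--Schwarz inequality and dominated convergence,
\[
m(t)^2\le\frac1\pi\int_0^\pi|\varphi(t\cos u)|^2\,\mathrm du=\E J_0\big(t(\xi_0-\xi_1)\big)\longrightarrow\PP(\xi_0=\xi_1)\quad\text{as }t\to\infty.
\]
Hence $\alpha_1>0$ for every $\nu$, and $\alpha_1=1$ if $\nu$ has no atoms. Item (i) now follows from Theorem~\ref{thm:neg}(ii). In item (ii), sufficiency is Theorem~\ref{thm:pos}(i). If $k_n/n\not\to1$, there is $\alpha<1$ with $k_n\le\alpha n$ for infinitely many $n$. Using the laws of Theorem~\ref{thm:neg}(ii) for these $n$, and $\PP$ for the others, we lose tightness, and with it \eqref{eq:F} and \eqref{eq:RG}. Item (iii) combines the two theorems.
\end{proof}

Section~\ref{sec:pos} proves Theorem~\ref{thm:pos}, along with the estimates for independent entries that the construction needs. Section~\ref{sec:neg} proves Theorem~\ref{thm:neg}. Appendix~\ref{ap} contains two elementary lemmas.

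\section{\textbf{Local limit approximation}}\label{sec:pos}

The positive constants $C,c$ may change from line to line and never depend on $n$. Estimates are meant for large $n$.

\subsection{\textbf{Generic frequencies and kernels}}
Let $q=\lfloor(n-1)/2\rfloor$. Since $\lambda_{n-l}=\overline{\lambda_l}$, it suffices to consider $\lambda_1,\ldots,\lambda_q$ and the real eigenvalues $\lambda_0$ and, for even $n$, $\lambda_{n/2}$. We identify $\CC^r$ with $\R^{2r}$, with inner product $\langle t,z\rangle=\operatorname{Re}\sum_i\bar t_iz_i$ and Euclidean norm $|\cdot|$.

A \emph{tuple} is a sequence $\bl=(l_1,\ldots,l_r)$ of distinct elements of $\{1,\ldots,q\}$. We put $\Lambda_\bl=(\lambda_{l_1},\ldots,\lambda_{l_r})$. Then $\langle t,\Lambda_\bl\rangle=\theta(t)\cdot\xi$, where
\begin{equation}\label{eq:parseval}
\theta_j(t)=\operatorname{Re}\sum_{i=1}^r\bar t_i\,\omega^{jl_i},\qquad |\theta(t)|^2=\frac n2|t|^2,\qquad \max_j|\theta_j(t)|\le\sqrt r\,|t|.
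\end{equation}

As in \cite{CookNguyen}, we set aside frequencies that satisfy small arithmetic relations. Call $\bl$ \emph{generic} if $\sum_ia_il_i\not\equiv0\pmod n$ for all nonzero $a\in\mathbb Z^r$ with $\max_i|a_i|\le\ln n$. Each $a$ excludes at most $n^{r-1}\ln n$ tuples. So for fixed $r$ only $o(n^r)$ tuples are not generic.

Let $U,U_1,U_2,\ldots$ be independent and uniform on $[0,2\pi]$, and let $\Theta_t=\sum_i|t_i|\cos U_i$. By Weyl's criterion, for every bounded Lipschitz function $g$,
\begin{equation}\label{eq:weyl}
\frac1n\sum_{j=0}^{n-1}g(\theta_j(t))\longrightarrow\E g(\Theta_t),
\end{equation}
uniformly over generic $r$-tuples and over $t$ in a bounded set.

We normalize Fourier transforms by $f(z)=\int\wh f(t)e^{\ii\langle t,z\rangle}\,\mathrm dt$. A continuous integrable function $f$ is \emph{band-limited} if $\wh f$ has compact support. Lemma~\ref{lem:kernel} provides a radially non-increasing function $\Phi:\CC\to(0,1]$ with $\Phi(z)\asymp(1+|z|)^{-4}$ and with $\wh\Phi$ supported in the unit disc.

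We also fix a radial band-limited Schwartz probability density $f_1$ on $\CC$ with $f_1(0)>0$ and $\int_{|z|\le1}f_1\ge\frac12$. A rescaled square of the Fourier transform of a radial bump function will do. Given $T>0$, take a real radial band-limited Schwartz function $\eta$ with $\wh\eta=(2\pi)^{-2}$ on $\{|t|\le T\}$. For $0<x\le1$ put
\begin{equation}\label{eq:psi}
f_x(z)=x^{-2}f_1(z/x),\qquad \psi_x=f_x-f_x*\eta.
\end{equation}
Since $|\eta(z-w)|\le C(1+|z|)^{-4}(1+|w|)^4$, we have, with $C$ independent of $x$,
\begin{equation}\label{eq:psibounds}
\wh\psi_x=0\ \text{ on }\{|t|\le T\},\qquad|\wh\psi_x|\le C,\qquad|\psi_x-f_x|\le C\Phi.
\end{equation}

\subsection{\textbf{Independent case}}
Following \cite{BM,DM}, let
\[
\wt\xi_j=\xi_j\Ind{|\xi_j|\le n^{1/s}}-\E\big[\xi_j\Ind{|\xi_j|\le n^{1/s}}\big],
\]
and form $\wt\lambda_l$ and $\wt\Lambda_\bl$ from these variables. They are bounded by $2n^{1/s}$ and have variance $1+O(n^{-c})$. If $a=O(\sqrt{\ln n/n})$, then $a\wt\xi_j=O(n^{-c})$, and Taylor's formula gives
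\begin{equation}\label{eq:mgf}
\ln\E e^{a\wt\xi_j}=\tfrac12a^2\big(1+O(n^{-c})\big),\qquad \E\big[\wt\xi_je^{a\wt\xi_j}\big]=a\big(1+O(n^{-c})\big).
\end{equation}
Let $\gamma_n(z)=(\pi n)^{-r}e^{-|z|^2/n}$ for $z\in\CC^r$.

\begin{lem}[Local limit theorem]\label{lem:llt}
Fix $r\ge1$. There is $\rho>0$ such that the following holds.
\begin{itemize}
\item[(i)] If $f$ is band-limited on $\CC^r$, then $(\pi n)^r\,\E f(\Lambda_\bl)\to\int f$, uniformly over generic tuples.
\item[(ii)] For all tuples and all $R\ge\sqrt r/\rho$, we have $\E\prod_{i=1}^r\Phi(\lambda_{l_i}/R)\le C(R^2/n)^r$, with $C$ independent of $R$.
\item[(iii)] If $f\ge0$ is a band-limited Schwartz function, then
\[
\E f(\wt\Lambda_\bl-z)=\Big(\int f+o(1)\Big)\gamma_n(z),
\]
uniformly over generic tuples and over $\max_i|z_i|\le10\sqrt{n\ln n}$. If $\wh f$ is supported in $\{|t|\le\rho\}$, this holds uniformly over all tuples.
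\end{itemize}
\end{lem}

\begin{proof}
Consider independent variables $Y_0,\ldots,Y_{n-1}$, possibly depending on $n$. Assume that $\E|Y_j|^s\le2^{s+1}\E|\xi_0|^s$ and that their laws tend weakly to $\nu$, uniformly in $j$. Let $\Lambda$ be the vector $\Lambda_\bl$ formed from them, let $z=\E\Lambda+o(\sqrt n)$, and put $\phi(t)=\E e^{\ii\langle t,\Lambda-z\rangle}$.

The variances of the $Y_j$ tend to one. By the moment bound, $|\E e^{\ii uY_j}|\le e^{-u^2/4}$ for $u$ in a fixed neighbourhood of zero. So \eqref{eq:parseval} gives $\rho>0$ such that
\begin{equation}\label{eq:small}
|\phi(t)|\le e^{-n|t|^2/8}\qquad\text{for }|t|\le\rho.
\end{equation}
By Lyapunov's central limit theorem, $\phi(t/\sqrt n)\to e^{-|t|^2/4}$. For generic tuples and $\rho\le|t|\le T$, the arithmetic--geometric mean inequality and \eqref{eq:weyl} give
\[
|\phi(t)|\le\big(\E|\varphi(\Theta_t)|+o(1)\big)^n\le e^{-cn}.
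\]
Here $\E|\varphi(\Theta_t)|$ is continuous in $t$. It is less than one for $t\neq0$, because $\Theta_t$ has a density and $|\varphi|<1$ outside a countable set. Dominated convergence now yields
\begin{equation}\label{eq:inversion}
n^r\,\E f(\Lambda-z)=n^r\int\wh f\phi\longrightarrow(4\pi)^r\wh f(0)=\pi^{-r}\int f.
\end{equation}
Genericity is not needed if $\wh f$ is supported in $\{|t|\le\rho\}$. Taking $Y_j=\xi_j$ and $z=0$, we get (i) from \eqref{eq:inversion} and (ii) from \eqref{eq:small}.

For (iii), put $\tau=2z/n$, and let $\PP'$ have density proportional to $e^{\langle\tau,\wt\Lambda_\bl\rangle}$ with respect to $\PP$. By \eqref{eq:parseval} and \eqref{eq:mgf},
\[
\ln\E e^{\langle\tau,\wt\Lambda_\bl\rangle}=\frac{|z|^2}n+o(1),\qquad
\E'\langle t,\wt\Lambda_\bl\rangle=\langle t,z\rangle+O\big(n^{1-c}|t||\tau|\big).
\]
Under $\PP'$ the $\wt\xi_j$ are independent, and each of their laws is changed by a density $1+O(n^{-c})$. Thus \eqref{eq:inversion} applies to them. Restricting to the event $|\wt\Lambda_\bl-z|\le n^{1/4}$ changes both $\E f(\wt\Lambda_\bl-z)$ and $\E'f(\wt\Lambda_\bl-z)$ by less than any negative power of $n$. On that event $\langle\tau,\wt\Lambda_\bl\rangle=2|z|^2/n+o(1)$, so $\mathrm d\PP/\mathrm d\PP'=e^{-|z|^2/n+o(1)}$. Since $\gamma_n(z)\ge n^{-C}$, item (iii) follows.
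\end{proof}

\subsection{\textbf{Comparison of characteristic functions}}
Estimates of the following type are given in \cite[Lemma~4.1]{GKM} for products of small total variance. We need them when the total variance is proportional to $n$.

\begin{lem}[Characteristic functions under limited independence]\label{lem:compare}
Let $Y_0,\ldots,Y_{n-1}$ be $k$-wise independent with common characteristic function $\phi$. Let $0<\eps<1$, $\theta\in\R^n$ and $\Delta=|\E e^{\ii\theta\cdot Y}-\prod_j\phi(\theta_j)|$.
\begin{itemize}
\item[(i)] If $k\ge(1-\eps/2)n$ and $\sum_j|\phi(\theta_j)|^2\ge\eps n$, then $\Delta^2\le e^{-\eps^2n/2}\sum_{i>k}\binom ni$.
\item[(ii)] If the $Y_j$ are uniform signs and $\sum_j(1-|\cos\theta_j|)\le k-\eps n$, then $\Delta\le Cne^{-\eps^2n/16}$ for $n\ge n_0(\eps)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We have
\begin{equation}\label{eq:hoeffding}
e^{\ii\theta\cdot Y}=\sum_{S\subset\{0,\ldots,n-1\}}\ \prod_{j\in S}\big(e^{\ii\theta_jY_j}-\phi(\theta_j)\big)\prod_{j\notin S}\phi(\theta_j).
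\end{equation}
The terms with $1\le|S|\le k$ have mean zero. Split each larger $S$ into two sets of size at most $k$ and apply the Cauchy--Schwarz inequality. The mean of its term then has modulus at most $\sqrt{w(S)}$, where
\[
w(S)=\prod_{j\in S}\big(1-|\phi(\theta_j)|^2\big)\prod_{j\notin S}|\phi(\theta_j)|^2.
\]
This is the law of a random set with independent memberships and mean size at most $(1-\eps)n$. Hoeffding's inequality gives $\sum_{|S|>k}w(S)\le e^{-\eps^2n/2}$. The Cauchy--Schwarz inequality in $S$ finishes the proof.

(ii) Adding $\pi$ to $\theta_j$ does not change $\Delta$, so assume $|\theta_j|\le\pi/2$. On $\{-1,1\}^n$ consider
\[
\ell(y)=\theta\cdot y,\qquad F_u(y)=e^{\ii u\ell(y)}=\prod_j\big(\cos u\theta_j+\ii y_j\sin u\theta_j\big),\qquad0\le u\le\tfrac12.
\]
Write $g^{[d]}$ for the homogeneous part of degree $d$ in the multilinear expansion of $g$. In $L^2$ of the uniform law, $\|F_u^{[d]}\|^2$ is the probability that a sum of independent Bernoulli variables with parameters $\sin^2u\theta_j$ equals $d$. This sum has mean at most
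\[
\sum_j\sin^2(\theta_j/2)=\tfrac12\sum_j(1-\cos\theta_j)\le\tfrac12(k-\eps n).
\]
Take $d=\lfloor k/2\rfloor-1$. By Hoeffding's inequality, $F_u^{[d]}$ and $F_u^{[d+1]}$ have norm at most $e^{-\eps^2n/16}$.

Let $P_u=\sum_{i\le d}F_u^{[i]}$. Multiplication by $\ell$ changes the degree by exactly one, so
\[
r_u:=\partial_uP_u-\ii\ell P_u=\ii\big(\ell F_u^{[d+1]}\big)^{[d]}-\ii\big(\ell F_u^{[d]}\big)^{[d+1]}.
\]
Hence $\|r_u\|\le\pi ne^{-\eps^2n/16}$. Since $|r_u|^2$ has degree at most $k$, the same bound holds in $L^2$ of the law of $Y$. From $\partial_u(e^{-\ii u\ell}P_u)=e^{-\ii u\ell}r_u$ and $P_0=1$ we get
\[
\|P_{1/2}-F_{1/2}\|\le\tfrac\pi2ne^{-\eps^2n/16}
\]
under both laws. Finally, $e^{\ii\ell}=F_{1/2}^2$, while $P_{1/2}^2$ has degree at most $k$ and so has the same mean under both laws.
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:pos}}}
Let $\Delta_n(\theta)=|\E_{\Q_n}e^{\ii\theta\cdot\wt\xi}-\E e^{\ii\theta\cdot\wt\xi}|$. We use two properties.
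\begin{itemize}
\item[(A)] There is $c>0$ such that $\Delta_n(\theta)\le e^{-cn}$ whenever $|\theta|^2\le cn$.
\item[(B)] For all $r$ and $T$ there is $c>0$ such that $\Delta_n(\theta(t))\le e^{-cn}$ for generic $r$-tuples and $|t|\le T$.
\end{itemize}

In case (i), both follow from Lemma~\ref{lem:compare}(i), because $\sum_{i>k_n}\binom ni=e^{o(n)}$. Indeed, the characteristic function $\phi$ of $\wt\xi_0$ satisfies $|\phi(u)|^2\ge1-u^2$, which gives (A). It tends to $\varphi$ locally uniformly, and $\E|\varphi(\Theta_t)|^2$ is continuous and positive in $t$. So \eqref{eq:weyl} gives (B).

For signs we have $\wt\xi=\xi$. Since $1-|\cos u|\le u^2/2$, Lemma~\ref{lem:compare}(ii) gives (A) whenever $\liminf k_n/n>0$. In case (ii) it also gives (B), by \eqref{eq:weyl} and the bound $1-\E|\cos\Theta_t|\le\alpha_2$ of Lemma~\ref{lem:constant}.

\smallskip
\emph{Step 1: reductions valid in all three cases.} We have $n\PP(|\xi_0|>n^{1/s})\to0$. Hence, with $\Q_n$-probability tending to one, $\wt\lambda_l=\lambda_l$ for all $l\ne0$ and $\wt\lambda_0=\lambda_0+O(n^{1/s})$. By (A), the real eigenvalues divided by $\sqrt n$ are asymptotically standard Gaussian. They therefore play no role in the events below.

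Let $Y$ be the real or imaginary part of $\wt\lambda_l$, where $1\le l\le q$. Put $p=\lceil\ln n\rceil$ and $a=\sqrt{p/n}$. Since $2p\le k_n$, \eqref{eq:mgf} gives
\[
\E_{\Q_n}Y^{2p}=\E Y^{2p}\le\Big(\frac{2p}{ea}\Big)^{2p}\E e^{a|Y|}\le2(4np)^p.
\]
Thus $\Q_n(|Y|>6\sqrt{np})\le2n^{-2}$, and
\begin{equation}\label{eq:max}
\Q_n\big(\smax>9\sqrt{n\ln n}\big)\longrightarrow0.
\end{equation}

\emph{Step 2: local probabilities in cases (i) and (ii).} By (A), (B) and the bound $\gamma_n(z)\ge n^{-C}$, Lemma~\ref{lem:llt}(iii) remains true under $\Q_n$, with a smaller $\rho$. Let $B\subset\CC^r$ be a bounded Borel set whose boundary has measure zero. We claim that, uniformly over $\max_i|z_i|\le10\sqrt{n\ln n}$,
\begin{equation}\label{eq:local}
\frac{\Q_n(\wt\Lambda_\bl\in z+B)}{\gamma_n(z)}=
\begin{cases}O(1)&\text{for all tuples},\\ \operatorname{vol}(B)+o(1)&\text{for generic tuples}.\end{cases}
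\end{equation}
The argument is classical, see \cite[Chapter~10]{Breiman}. Take a Schwartz function $f\ge0$ with $f\ge1$ near $B$ and with $\wh f$ supported in $\{|t|\le\rho\}$. This gives the first line. For the second, fix any sequence of generic tuples and points $z$, and use the test functions $f(w)(1+\cos(\langle t,w\rangle+b))$ with $b\in\R$. By L\'evy's continuity theorem, the finite measures
\[
\gamma_n(z)^{-1}f(w)\,\Q_n(\wt\Lambda_\bl-z\in\mathrm dw)
\]
converge weakly to $f(w)\,\mathrm dw$. Integrating $\mathds 1_B/f$ proves \eqref{eq:local}.

\smallskip
\emph{Step 3: proof of (i) and (ii).} Let $Z_n$ be the number of $l\in\{1,\ldots,q\}$ for which $\wt\lambda_l$ lies in
\[
\{|z|\le x\}\ \cup\ \{\fa_n+\fb_ny<|z|\le9\sqrt{n\ln n}\}.
\]
The disc has $\gamma_n$-measure $(x^2+o(1))/n$. The annulus lies between two unions of disjoint unit squares, each of $\gamma_n$-measure $(2e^{-y}+o(1))/n$. On each square, $\gamma_n$ is constant up to a factor $1+o(1)$.

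We sum \eqref{eq:local} over products of squares and discs, and then over tuples. This shows that the $r$-th factorial moment of $Z_n$ tends to $(x^2/2+e^{-y})^r$. So $Z_n$ is asymptotically Poisson, and by Step~1,
\[
\Q_n\big(\smin>x,\ \smax\le\fa_n+\fb_ny\big)\longrightarrow\exp(-x^2/2-e^{-y}).
\]
Omitting the disc gives $\Q_n(\smax\le\fa_n+\fb_ny)\to\exp(-e^{-y})$. Subtracting proves \eqref{eq:RG}, and \eqref{eq:F} follows.

For later use, take $\Q_n=\PP$ and $z=0$ in \eqref{eq:local}. Convergence of the factorial moment measures and Step~1 show that, under $\PP$,
\begin{equation}\label{eq:poisson}
\sum_{l=1}^q\delta_{\lambda_l}\ \text{ converges in law to a Poisson process on $\CC$ with intensity }\frac{\mathrm dz}{2\pi}.
\end{equation}

\emph{Step 4: proof of (iii).} By (A) and Lemma~\ref{lem:llt}(ii) with a large fixed $R$,
\begin{equation}\label{eq:onepoint}
\E_{\Q_n}\Phi(\lambda_l)\le\E_{\Q_n}\Phi(\lambda_l/R)\le C/n,\qquad1\le l\le q.
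\end{equation}
Since $m(u)\to2/\pi$, there are $T,\eps>0$ such that $1-m(u)\le k_n/n-2\eps$ for $u\ge T$. Define $\psi_x$ by \eqref{eq:psi} with this $T$. Fix $x$ and let $l$ be generic. By \eqref{eq:weyl}, Lemma~\ref{lem:compare}(ii) applies on the support of $\wh\psi_x$. Since $\int\psi_x=0$, Lemma~\ref{lem:llt}(i) then gives $\E_{\Q_n}\psi_x(\lambda_l)=o(1/n)$.

By \eqref{eq:psibounds} and \eqref{eq:onepoint}, we obtain $\E_{\Q_n}f_x(\lambda_l)\le(C+o(1))/n$, with $C$ independent of $x$. Moreover, $f_x\ge cx^{-2}$ on $\{|z|\le cx\}$. The $o(n)$ non-generic indices are negligible by \eqref{eq:onepoint}. A union bound gives $\limsup_n\Q_n(\smin\le x)\le Cx^2$ for all $x>0$. Together with \eqref{eq:max}, this proves (iii).\qed

\section{\textbf{Construction of the counterexamples}}\label{sec:neg}

Call a bounded measurable function $h$ on $\R^n$ \emph{$k$-invisible} if $\E[h\mid\xi_j,\ j\in S]=0$ whenever $|S|\le k$. If such an $h$ is real and $h\ge-1$, then $(1+h)\,\mathrm d\PP$ belongs to $\cA(n,k)$.

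\subsection{\textbf{Removing the marginals of one exponential}}

\begin{lem}[Uniform approximation by invisible functions]\label{lem:blaschke}
Let $0<\eps<1$. Suppose that the integer $k\ge0$ and the vector $\theta\in\R^n$ satisfy
\[
\sum_j|\varphi(\theta_j)|\le n-k-\eps n.
\]
Then there is a $k$-invisible function $H_\theta$, jointly continuous in $\theta$ and $\xi$, such that
\[
\sup_{\xi\in\R^n}\big|H_\theta(\xi)-e^{\ii\theta\cdot\xi}\big|\le Ce^{-cn}.
\]
The constants depend only on $\eps$.
\end{lem}

\begin{proof}
We may assume $n\ge4/\eps$. Put $p=\lceil\eps n/4\rceil$ and
\[
d_j=|\varphi(\theta_j)|+\frac\eps4,\qquad\zeta_j=e^{-\ii\theta_j\xi_j}\varphi(\theta_j),\qquad c_j=\frac{1-\zeta_j}{1+d_j},\qquad\tau_j=\frac{1-c_j}{1-\bar c_j}.
\]
Then $|c_j|\le1-\eps/9$. The Blaschke factor
\[
\beta_j(w)=\frac{\tau_jw+c_j}{1+\bar c_j\tau_jw}
\]
depends on $\xi$ only through $\xi_j$. It satisfies $\beta_j(0)=c_j$ and $\beta_j(1)=1$. Define
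\[
B(w)=\Big(\frac{1+w}2\Big)^p\prod_je^{\ii\theta_j\xi_j}\beta_j(w)=\sum_{i\ge0}B_iw^i,\qquad H_\theta=\sum_{i<n-k}B_i.
\]
We have $\E[e^{\ii\theta_j\xi_j}\beta_j(0)]=0$. So integrating $B(w)$ over at least $n-k$ coordinates produces a zero of order at least $n-k$ at $w=0$. Hence $H_\theta$ is $k$-invisible. Since $B(1)=e^{\ii\theta\cdot\xi}$, it remains to bound $\sum_{i\ge n-k}|B_i|$.

A direct computation gives
\[
|\beta_j(w)|^2=1+(|w|^2-1)Q_j(w),\qquad Q_j(w)=\frac{1-|c_j|^2}{|1+\bar c_j\tau_jw|^2},
\]
and
\[
Q_j(1)=\frac{|1-c_j|^2}{1-|c_j|^2}=\frac{|d_j+\zeta_j|^2}{(1+d_j)^2-|1-\zeta_j|^2}\le d_j.
\]
The last inequality follows from $|\zeta_j|\le d_j$ and the identity
\[
d\big((1+d)^2-|1-\zeta|^2\big)-|d+\zeta|^2=(1+d)(d^2-|\zeta|^2).
\]

On the disc $|w|\le1+\eps/18$ we have $|1+\bar c_j\tau_jw|\ge\eps/18$. There $B$ is analytic and $Q_j$ is Lipschitz with a constant $A=A(\eps)$. Let $|w|^2=1+u$ with $0<u\le\eps/9$. Then $|(1+w)/2|^2=1+u/2-|w-1|^2/4$, and therefore
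\begin{align*}
\ln|B(w)|^2&\le u\Big(\sum_jd_j+\frac p2\Big)+uAn|w-1|-\frac p4|w-1|^2\\
&\le u\Big(n-k-\frac{\eps n}2\Big)+\frac{4A^2u^2n}\eps.
\end{align*}
By Cauchy's estimate and $\ln(1+u)\ge u-u^2/2$,
\[
|B_i|^2\le\exp\Big(-\frac{u\eps n}2+\Big(\frac{4A^2}\eps+\frac12\Big)u^2n\Big)(1+u)^{-(i-n+k)},\qquad i\ge n-k.
\]
Choosing $u$ small in terms of $\eps$ completes the proof.
\end{proof}

\subsection{\textbf{A band-limited cutoff}}
The next lemma is deterministic. Its proof uses the fact that a polynomial of degree $O(\sqrt N)$ can separate $0$ from the interval $[1,N]$, as in Nisan and Szegedy \cite{NS}. Applying this on a sequence of scales was suggested by variable-time quantum search \cite{Ambainis}.

\begin{lem}[Cutoff with dimension-free bandwidth]\label{lem:cutoff}
There are absolute constants $L\ge2$ and $C_0\ge1$ with the following property. Let $q\ge2$ and $R,M\ge1$, and put
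\[
W_i(z)=\sum_{l=1}^q\Phi\Big(\frac{z_l}{RL^{3i}}\Big),\qquad z\in\CC^q,\ i\ge0.
\]
There is a function $\chi:\CC^q\to[0,1]$ such that
\begin{itemize}
\item[(i)] $\chi W_0\le C_0M$;
\item[(ii)] $1-\chi\le C_0M^{-1}\sum_{i\ge0}L^{-8i}W_i$;
\item[(iii)] $\chi(z)=\int e^{\ii\langle t,z\rangle}\,\mu(\mathrm dt)$, where the complex measure $\mu$ is supported in $\{|t|\le C_0/R\}$ and has total variation at most $\exp(C_0q^{5/8}\ln q)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix an integer $L$ so large that
\begin{equation}\label{eq:L}
8L^4\sum_{d\ge1}L^{-5d}\ln(8L^{8d})\le\ln2.
\end{equation}
All constants in this proof are absolute.

\smallskip
\emph{Polynomials for one scale.} Let $a=4L^4$. Define the Fej\'er polynomial $v$, of degree $a-1$, by
\[
v(L^8\sin^2u)=\Big(\frac{\sin au}{a\sin u}\Big)^2.
\]
Then $v(0)=1$, $0\le v\le1$ on $[0,L^8]$, and $v\le1/16$ on $[1,L^8]$. By the extremal property of Chebyshev polynomials, $|v(y)|$ and $|1-v(y)|$ are at most $(4y/L^8)^a$ for $y\ge L^8$. Next let
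\[
A_p(y)=\sum_{j=p}^{2p}\binom{2p}jy^j(1-y)^{2p-j}.
\]
On $[0,1]$ we have $0\le A_p(y)\le\min\{1,(4y)^p\}$, and $1-A_p(y)\le2(1-y)$ by Markov's inequality. For all real $y$ we have $|A_p(y)|\le(|y|+|1-y|)^{2p}$.

Put $M_i=ML^{8i}$, $p_i=L^{5i}$ and $g_i(N)=A_{p_i}(v(N/M_i))$. The polynomial $g_i$ has degree at most $2ap_i$ and satisfies
\begin{equation}\label{eq:gi}
\begin{aligned}
0\le g_i(N)\le1,\quad1-g_i(N)&\le CN/M_i&&\text{for }0\le N\le M_{i+1},\\
g_i(N)&\le4^{-p_i}&&\text{for }M_i\le N\le M_{i+1},\\
|g_i(N)|&\le(8N/M_{i+1})^{2ap_i}&&\text{for }N\ge M_{i+1}.
\end{aligned}
\end{equation}

\emph{Definition of $\chi$.} Let $J\ge0$ be the least integer with $L^{8(J+1)}\ge q$. Let $V_1,\ldots,V_q$ be auxiliary independent variables, uniform on $[0,1]$. Define
\[
I_{l,i}=\Ind{V_l\le\Phi(z_l/(RL^{3i}))},\qquad N_i=\sum_{l=1}^qI_{l,i},\qquad g=\prod_{i=0}^Jg_i(N_i),\qquad\chi(z)=\E_V\,g^2.
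\]
Since $\Phi$ is radially non-increasing, $I_{l,i}\le I_{l,i+1}$. Hence $N_0\le\cdots\le N_J\le q\le M_{J+1}$. Also, $\E_VN_i=W_i$.

We claim that for all values of $V_1,\ldots,V_q$,
\begin{equation}\label{eq:g}
g^2\le1,\qquad(1+N_0)g^2\le CM,\qquad1-g^2\le C\sum_{i=0}^J\frac{N_i}{M_i}.
\end{equation}
If $N_i\le M_i$ for all $i\le J$, this follows from the first line of \eqref{eq:gi}. Otherwise, let $j\le J$ be the largest index with $N_j>M_j$. Then $N_i\le M_{j+1}$ for all $i\le j$, and the factors with $i>j$ lie in $[0,1]$. By \eqref{eq:gi} and \eqref{eq:L},
\[
|g|\le4^{-p_j}\prod_{i<j}\big(8L^{8(j-i)}\big)^{2ap_i}\le2^{-p_j}.
\]
So $(1+N_0)g^2\le2ML^{8j+8}4^{-L^{5j}}\le CM$, and $1-g^2\le1\le N_j/M_j$. This proves \eqref{eq:g}.

Taking expectations gives $0\le\chi\le1$ and item (ii). Item (i) follows from
\[
\E_V\frac1{1+N_0}=\int_0^1\prod_l\big(1-u\Phi(z_l/R)\big)\,\mathrm du\le\int_0^1e^{-uW_0}\,\mathrm du\le\frac1{W_0}.
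\]

\emph{Fourier support.} Expand $g^2$ into monomials in the $I_{l,i}$. Each monomial has at most $4ap_i$ factors with second index $i$. Since $I_{l,i}I_{l,i'}=I_{l,\min(i,i')}$, we may delete factors until each $l$ occurs at most once. The expectation of the monomial then has the form
\[
\prod_{l\in S}\Phi\Big(\frac{z_l}{RL^{3i(l)}}\Big).
\]
This is the Fourier transform of a measure supported where
\[
|t|^2\le\sum_{i=0}^J\frac{4ap_i}{R^2L^{6i}}\le\frac{8a}{R^2}.
\]
The total degree of $g^2$ is at most $D=4a\sum_{i\le J}p_i\le Cq^{5/8}$. Each of the above measures has total variation at most $C^D$. The absolute values of the coefficients in the expansion of $g^2$ sum to at most $\prod_i(Cq^a)^{4p_i}\le(Cq)^D$. This proves (iii).
\end{proof}

\subsection{\textbf{Perturbing all frequencies at once}}
Fix $\alpha,\eps\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. Fix $R\ge C_0/\eps$, large enough for Lemma~\ref{lem:llt}(ii) to apply with $r=1,2$. From now on $\chi$ and $W_i$ are evaluated at $(\lambda_1,\ldots,\lambda_q)$. Constants may depend on $R$, but not on $M$ or $i$.

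Lemma~\ref{lem:llt}(ii) and Lemma~\ref{lem:cutoff}(ii) give
\begin{equation}\label{eq:W}
\big(\E W_i^2\big)^{1/2}\le CL^{6i},\qquad\E(1-\chi)\le C/M.
\end{equation}

\begin{lem}[Invisible perturbation]\label{lem:perturb}
Let $\psi$ be a real band-limited Schwartz function on $\CC$ such that $m(|t|)\le1-\alpha-3\eps$ on the support of $\wh\psi$. Put
\[
X=\sum_{l\ \mathrm{generic}}\psi(\lambda_l).
\]
Then there are real $k$-invisible functions $h_n$ with $\sup_{\xi\in\R^n}|h_n-X\chi|\to0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:cutoff}(iii),
\begin{equation}\label{eq:superposition}
X\chi=\sum_{l\ \mathrm{generic}}\iint e^{\ii(\theta'+\theta'')\cdot\xi}\,\wh\psi(t)\,\mathrm dt\,\mu(\mathrm dt'').
\end{equation}
Here $\theta'_j=\operatorname{Re}(\bar t\omega^{jl})$, and $\theta''=\theta(t'')$ is formed with the tuple $(1,\ldots,q)$. By \eqref{eq:weyl} and \eqref{eq:parseval},
\begin{equation}\label{eq:level}
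\frac1n\sum_j|\varphi(\theta_j')|\le1-\alpha-2\eps,\qquad|\theta''|\le\eps\sqrt n.
\end{equation}
The function $\varphi$ is $1$-Lipschitz and $\sum_j|\theta''_j|\le\eps n$. Hence $\theta=\theta'+\theta''$ satisfies the hypothesis of Lemma~\ref{lem:blaschke}. Replace each exponential in \eqref{eq:superposition} by $H_\theta$, and let $h_n$ be the real part of the result. It is $k$-invisible by Fubini's theorem. The uniform error is at most
\[
Cn\,\|\wh\psi\|_{L^1}\exp\big(C_0n^{5/8}\ln n-cn\big),
\]
which tends to zero.
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:neg}}}
We construct $\Q_n$ for large $n$ and take $\Q_n=\PP$ otherwise.

\begin{proof}[Proof of item (i)]
Since $\alpha<\alpha_2$ and $m$ is continuous, there are $\eps>0$ and an open interval $I\subset(0,\infty)$ on which $m\le1-\alpha-3\eps$. Let $\wh\psi$ be a nonzero smooth real radial function with compact support in $\{|t|\in I\}$. Normalize it so that $|\psi|\le\Phi$. Then $|X|\le W_0$, so $|X\chi|\le C_0M$. By Lemma~\ref{lem:perturb},
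\[
\mathrm d\Q_n=\Big(1+\frac{h_n}{3C_0M}\Big)\mathrm d\PP
\]
defines a law in $\cA(n,\alpha n)$ with density between $\frac12$ and $\frac32$.

Since $\psi$ is radial and not zero, there is $x>0$ with
\[
b:=\frac{e^{-x^2/2}}{2\pi}\int_{|z|>x}\psi(z)\,\mathrm dz\ne0.
\]
The Poisson limit \eqref{eq:poisson} implies $\E[X\Ind{\smin>x}]\to b$. To justify this, note that $W_0$ is bounded in $L^2$, which gives uniform integrability. The terms with $|\lambda_l|>D$ contribute at most $W_0\sup_{|z|>D}|\psi|/\Phi$, which is small for large $D$. The non-generic indices contribute $o(1)$ in $L^1$ by Lemma~\ref{lem:llt}(ii).

By \eqref{eq:W} and the Cauchy--Schwarz inequality, $\E|X(1-\chi)|\le CM^{-1/2}$. Fix $M$ so that this is at most $|b|/2$. Since $\PP(\smin>x)\to e^{-x^2/2}$, we obtain
\[
\liminf_{n\to\infty}\big|\Q_n(\smin>x)-e^{-x^2/2}\big|\ge\frac{|b|}{6C_0M}.
\]
So \eqref{eq:RG} fails. For $z=\sqrt2/x$, the event in \eqref{eq:F} and the event $\{\smin>x\}$ differ by a set of $\PP$-probability $o(1)$. This set also has $\Q_n$-probability $o(1)$, so \eqref{eq:F} fails as well.
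\end{proof}

\begin{proof}[Proof of item (ii)]
Choose $\eps,T>0$ with $m\le1-\alpha-3\eps$ on $[T,\infty)$. For $0<x\le1$, apply Lemma~\ref{lem:perturb} to the function $\psi_x$ of \eqref{eq:psi}. Below, constants depend on $x$ only when this is indicated. Put
\[
Y=\sum_{l\ \mathrm{generic}}f_x(\lambda_l)\Ind{|\lambda_l|\le x}.
\]
By \eqref{eq:psibounds}, $X\ge Y-CW_0$. Hence $X\chi\ge Y\chi-C_1M$ for some $C_1\ge1$. As soon as $\sup|h_n-X\chi|\le1$, we have
\[
1+\frac{h_n}{2C_1M}\ge\frac{Y\chi}{2C_1M}\ge0.
\]
The left-hand side is then the density of a law $\Q_{n,x}\in\cA(n,\alpha n)$. Since $Y=0$ when $\smin>x$,
\begin{equation}\label{eq:mass}
\Q_{n,x}(\smin\le x)\ge\frac{\E[Y\chi]}{2C_1M},\qquad
\E[Y\chi]\ge\E Y-\frac{C_0}M\sum_{i\ge0}L^{-8i}\,\E[YW_i].
\end{equation}

We claim that
\begin{equation}\label{eq:Y}
\liminf_{n\to\infty}\E Y\ge\frac1{4\pi},\qquad\limsup_{n\to\infty}\E[YW_i]\le CL^{6i}.
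\end{equation}
The first bound follows from \eqref{eq:poisson}, because $Y\le C_xW_0$ and $\int_{|z|\le x}f_x\ge\frac12$. For the second, drop the indicators and expand the product as a sum over pairs $(l,l')$. By Lemma~\ref{lem:llt}(i) and $\int f_x=1$, in the limit the diagonal contributes at most $1/(2\pi)$ and the generic pairs contribute $(2\pi)^{-2}R^2L^{6i}\int\Phi$. The remaining pairs contribute $o(1)$ by Lemma~\ref{lem:llt}(ii).

By \eqref{eq:W} we also have $\E[YW_i]\le C_xL^{6i}$, uniformly in $n$. So we may take the upper limit term by term in \eqref{eq:mass}. Fix a large $M$, independent of $x$. Then
\begin{equation}\label{eq:uniformmass}
\liminf_{n\to\infty}\Q_{n,x}(\smin\le x)\ge c_*:=\frac1{40C_1M}\qquad\text{for every }x\in(0,1].
\end{equation}
For fixed $x$ the densities are bounded uniformly in $n$, since $|X\chi|\le C_xM$. Therefore $\smax\ge\frac12\sqrt{n\ln n}$ with $\Q_{n,x}$-probability tending to one, and
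\[
\liminf_{n\to\infty}\Q_{n,x}\Big(\kappa(\cC_n)\ge\frac{\sqrt{n\ln n}}{2x}\Big)\ge c_*.
\]
Take $\Q_n=\Q_{n,x_n}$ and $z_n=1/(2x_n)$, where $x_n\to0$ sufficiently slowly.
\end{proof}

\begin{proof}[Proof of item (iii)]
Now $\varphi(u)=e^{-u^2/2}$ and $\alpha_1=1$. We show that the preceding construction works for all $n\ge n_0$, with $n_0$ independent of $x$. We then let $x\to0$ with $n$ fixed.

Under $\PP$, the eigenvalues $\lambda_1,\ldots,\lambda_q$ are independent with density $(\pi n)^{-1}e^{-|z|^2/n}$. Hence $\E Y\ge1/(4\pi)-o(1)$ uniformly in $x$, and $\E[YW_i]\le CL^{6i}$ for all $n$, $i$ and $x$. It remains to make Lemma~\ref{lem:perturb} uniform in $x$.

The first bound in \eqref{eq:level} holds on the circle $|t|=T$ for large $n$. Since $\varphi(u)$ decreases in $|u|$, it then holds for all $|t|\ge T$. In the range $T\le|t|\le n$ of \eqref{eq:superposition} we use Lemma~\ref{lem:blaschke} as before. Because $|\wh\psi_x|\le C$, the resulting error is at most $Cn^3e^{o(n)-cn}$.

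For $|t|>n$, let $H_\theta$ instead be the sum of the terms with $|S|>k$ in the expansion \eqref{eq:hoeffding} of $e^{\ii\theta\cdot\xi}$. This function is $k$-invisible. Choose $b>0$ with
\[
(1-\alpha)e^{-2b^2T^2}>1-\alpha-2\eps.
\]
By \eqref{eq:level} on the circle $|t|=T$ and by homogeneity, more than $\alpha n$ indices $j$ satisfy $|\theta'_j|\ge2b|t|$. Since $|\theta''_j|\le\eps\sqrt n$, these indices satisfy $|\theta_j|\ge b|t|$. Every set $S$ with $|S|\le k$ omits one of them, so
\[
\sup_\xi\big|H_\theta-e^{\ii\theta\cdot\xi}\big|\le\sum_{|S|\le k}2^{|S|}e^{-b^2|t|^2/2}\le3^ne^{-b^2|t|^2/2}.
\]
The range $|t|>n$ therefore contributes an error $O(e^{-n})$, uniformly in $x$.

We conclude that $\Q_{n,x}(\smin\le x)\ge c_*/2$ for all $n\ge n_0$ and all $x\in(0,1]$. Fix such an $n$. The set $\cA(n,\alpha n)$ is tight and weakly closed, so $\Q_{n,x}$ has a weak limit point $\Q_n\in\cA(n,\alpha n)$ as $x\to0$. For each $u>0$ the set $\{\smin\le u\}$ is closed, and the portmanteau theorem gives $\Q_n(\smin\le u)\ge c_*/2$. Letting $u\to0$ yields $\Q_n(\smin=0)\ge c_*/2$.
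\end{proof}

\appendix
\section{\textbf{Tools}}\label{ap}

\begin{lem}[A monotone band-limited kernel]\label{lem:kernel}
There is a continuous, radial and radially non-increasing function $\Phi:\CC\to(0,1]$ such that $\Phi(z)\asymp(1+|z|)^{-4}$ and $\wh\Phi$ is supported in the closed unit disc.
\end{lem}

\begin{proof}
The function $J_1(|z|/4)/|z|$ is a multiple of the Fourier transform of the indicator of a disc of radius $1/4$. So $K(z)=(J_1(|z|/4)/|z|)^4$ has Fourier support in the unit disc. Put $\Phi(z)=c\int_{|z|}^\infty uK(u)\,\mathrm du$, with $c$ chosen so that $\Phi(0)=1$. The asymptotics of the Bessel function $J_1$ give $\Phi(z)\asymp(1+|z|)^{-4}$. Finally, $\nabla\Phi(z)=-cK(z)z$ has Fourier support in the unit disc, and hence so does $\Phi$.
\end{proof}

\begin{lem}[One frequency is extremal for signs]\label{lem:constant}
Let $m(t)=\E|\cos(t\cos U)|$. Then $m(t)\to2/\pi$ as $t\to\infty$, and $m$ attains a minimum $m_*<0.44$. Moreover, for all $r\ge1$ and $t_1,\ldots,t_r\ge0$,
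\[
\E\Big|\cos\Big(\sum_{i=1}^rt_i\cos U_i\Big)\Big|\ge m_*.
\]
\end{lem}

\begin{proof}
We use the bound $|J_0(u)|\le\sqrt{2/(\pi u)}$ for $u>0$, see \cite[Theorem~7.31.2]{Szego}. We also use that the first three positive zeros of $J_0$ are $2.40\ldots$, $5.52\ldots$ and $8.65\ldots$. The power series gives $J_0(\pi/\sqrt3)<0.332$ and $J_0(\pi/2)>0.47$.

Put $F_t(y)=\E|\cos(y+t\cos U)|$. The expansion
\[
|\cos y|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\cos2jy
\]
and the identity $\sum_{j\ge1}(4j^2-1)^{-1}=\frac12$ show that
\begin{equation}\label{eq:Ft}
\Big|F_t(y)-\frac2\pi\Big|\le\frac2\pi\,(\pi t)^{-1/2}.
\end{equation}
In particular, $m(t)\to2/\pi$. Write $A=t|\cos U|$. For $t=\pi/\sqrt3$,
\[
m(t)\le J_0(t)+2\,\E(A-\pi/2)_+=J_0(t)+\frac2{\sqrt3}-\frac\pi3<0.44.
\]
So the minimum is attained and $m_*<0.44$.

If $J_0(2t_i)\ge0$ for all $i$, then $|\cos|\ge\cos^2$ shows that the expectation in the lemma is at least $\frac12(1+\prod_iJ_0(2t_i))\ge\frac12$. Otherwise, choose $i$ with $J_0(2t_i)<0$ and condition on the other angles. It then suffices to prove that $F_t(y)\ge m_*$ for all $y$ whenever $J_0(2t)<0$. Such a $t$ lies in $[1.2,2.77]$ or exceeds $4$. For $t>4$, \eqref{eq:Ft} gives $F_t>0.45$.

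Since $F_t$ is even and $\pi$-periodic, assume $0\le y\le\pi/2$. By the symmetry of $\cos U$,
\begin{equation}\label{eq:maxform}
F_t(y)=\E\max\{|\cos A|\cos y,\ |\sin A|\sin y\}.
\end{equation}

Suppose that $\pi/2\le t\le2.77$, and let $D=|A-\pi/2|$. The density of $A$ is increasing on $[0,t)$ and is at least $2/(\pi t)$. Let $0\le u\le\pi/2$. If $\pi/2+u\le t$, then $\PP(D\le u)\ge4u/(\pi t)$. Otherwise $\PP(D\le u)\ge1-(\pi/2-u)/t\ge2u/\pi$. In both cases $\PP(D\le u)\ge0.45u\ge m_*u$. The maximum in \eqref{eq:maxform} equals $\sin D\cos y+\sin((y-D)_+)$. Hence
\[
F_t(y)=m(t)\cos y+\int_0^y\cos(y-u)\,\PP(D\le u)\,\mathrm du\ge m_*\cos y+m_*(1-\cos y)=m_*.
\]

Suppose finally that $1.2\le t\le\pi/2$. Then $\E\cos A=J_0(t)>0.47$, and $\E\sin A\ge\E\sin^2A=\frac12(1-J_0(2t))>\frac12$. The event $\Omega_0=\{|\cos U|\le1/\sqrt2\}$ has probability $\frac12$, and
\[
\E[\mathds 1_{\Omega_0}\cos A]\ge\frac12-\frac{\pi^2}8\Big(\frac14-\frac1{2\pi}\Big)>0.37,\qquad
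\E[\mathds 1_{\Omega_0^{\mathrm c}}\sin A]\ge\frac12\sin\frac{1.2}{\sqrt2}>0.37.
\]
By \eqref{eq:maxform}, $F_t(y)$ is at least $0.47\max\{\cos y,\sin y\}$ and at least $0.37(\cos y+\sin y)$. Either $\max\{\cos y,\sin y\}\ge0.96$ or $\cos y+\sin y\ge1.24$. In both cases $F_t(y)>0.45$.
\end{proof}

\end{document}
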